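\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Exact Speed Thresholds for Online Delay Minimization\\ with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optical circuit switch connects senders to receivers by a matching, and it is idle for a fixed time $\delta>0$ whenever the matching changes. We study the online problem of minimizing the total delay of the data in such a switch, with arbitrary arrivals and direct routing. The benchmark is the optimal offline delay plus $\delta$ per unit of data. The online algorithm may be given links that are $\rho$ times faster and a switching time that is $\sigma$ times shorter.

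The two resources have different thresholds, and we determine both. With $\rho=1+\epsilon$ and $\sigma=2+\epsilon$, there is a deterministic algorithm whose competitive ratio is $2^{O(1/\epsilon)}$, independently of the traffic and of the size of the switch. If $\sigma<2$, no constant ratio is possible, even with randomization and infinitely fast links. If $\rho\le 1$, no constant ratio is possible for any $\sigma$. Only the boundary case $\sigma=2$, $\rho>1$ remains open.
\end{abstract}

\section{Introduction}
Optical circuit switches offer data centers very high bandwidth, but they are slow to reconfigure. At any moment such a switch carries data along a matching between senders and receivers, and every change of the matching stops all traffic for a time $\delta$. A scheduler that switches often wastes capacity. A scheduler that switches rarely keeps data waiting. It must strike this balance without knowing the future traffic.

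Schwartz, Singh and Yazdanbod~\cite{SSY} began the competitive analysis of this online problem. Their objective is the amount of data sent within a window $W$, and they obtain a constant fraction of the optimum when the window is extended by $O(\delta)$. Such a guarantee allows a constant fraction of the traffic to stay in the queues, so it does not bound how long data waits. The queueing literature does bound the delay, but under stochastic assumptions on the arrivals~\cite{CBWM,WJ}. In this paper we ask what hardware an online scheduler needs in order to be within a constant factor of the optimal delay on \emph{every} input.

We keep the switch model of~\cite{SSY} and minimize the total delay of the data. Equivalently, we minimize the unsatisfied demand at time $W$, integrated over all $W$. As is usual for delay objectives~\cite{KP}, the online algorithm gets faster hardware than the optimum. A circuit switch has two speeds, one set by the links and one by the reconfiguration mechanism, and we treat them separately. On a \emph{$(\rho,\sigma)$-switch} data is sent at rate $\rho$ and switching takes time $\delta/\sigma$. Let $\OPT$ be the optimal offline total delay on a $(1,1)$-switch, and let $V$ be the total amount of data. An algorithm is \emph{$c$-competitive} if its expected total delay is at most $c\,(\OPT+\delta V)$ on every instance. The additive term plays the role of the extended window in~\cite{SSY}, and it cannot be omitted (Appendix~\ref{apx:additive}).

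\subsection{Our Results and Contributions}
Our first result is an algorithm that needs almost no extra link speed.

\begin{theorem}\label{thm:upper}
For every $\epsilon\in(0,1]$ there is a deterministic online algorithm on a $(1+\epsilon,2+\epsilon)$-switch that is $2^{O(1/\epsilon)}$-competitive for total delay.
\end{theorem}

Our second result shows that neither of the constants $1$ and $2$ can be lowered.

\begin{theorem}\label{thm:lower}
Suppose that $\sigma<2$ and $\rho\le\infty$, or that $\rho\le1$ and $\sigma\le\infty$. Then for no constant $c$ is there an online algorithm on a $(\rho,\sigma)$-switch, even a randomized one, that is $c$-competitive for total delay on switches of all sizes.
\end{theorem}

\begin{corollary}
Let $\sigma\ne2$. A constant competitive ratio for total delay is attainable on a $(\rho,\sigma)$-switch if and only if $\rho>1$ and $\sigma>2$.
\end{corollary}

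Thus the price of not knowing the future is a factor of two in the switching time, and no amount of bandwidth can replace it.

The algorithm faces three difficulties. It must decide how long to let data accumulate on an edge. It must choose durations that suit all the edges of a matching at once. Finally, it must make the two ends of an edge available at the same time. We resolve the first two, at a loss of $1+\epsilon$ in speed, in a relaxation where the two ends may serve the data at different times. We then restore simultaneity by one method for large portions of data and by another for small ones. Only the second method loses a factor of two. The extra configurations that it uses are very short, so the loss falls on the switching speed alone.

The lower bound for $\sigma<2$ uses very many ports and requests much smaller than $\delta$. Each port follows a random walk whose steps are indexed by time scales, and the end of the walk determines whether the port is busy. The offline schedule serves requests between ports that are not busy. The online algorithm cannot tell these requests from decoys until the walks of their two ends have become mirror images, and from then on it must serve them at a busy port.

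\subsection{Related Work}
Venkatakrishnan, Alizadeh and Viswanath~\cite{VAV} formulated the offline throughput problem. Schwartz, Singh and Yazdanbod~\cite{SSY} gave a $(1-1/e-\epsilon)$-approximation for it, and an online bi-criteria ratio of $(e-1)/(2e-1)-\epsilon$. Towles and Dally~\cite{TD} studied the trade-off between speed-up and delay for admissible batches of traffic, with delays that grow with the number of ports. Celik et al.~\cite{CBWM} and Wang and Javidi~\cite{WJ} gave throughput-optimal policies for stochastic arrivals. We know of no earlier constant competitive ratio for total delay in the model of~\cite{SSY}.

The closest competitive results allow the matching to change at no cost. In that setting Dinitz and Moseley~\cite{DM} obtained a ratio of $O(1/\epsilon^2)$ for weighted flow time with speed $2+\epsilon$. Kulkarni, Schmid and Schmidt~\cite{KSS} treated two-tiered networks, and Jahanjou, Rajaraman and Stalfa~\cite{JRS} gave offline approximations with augmented port capacities. A speed-up of two also suffices for a crossbar to emulate output queueing~\cite{CGMP}. The familiar reason for this factor is that a packet can be blocked at either end, and we use the same counting in Lemma~\ref{lem:greedy}.

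With a single sender and very small requests, our problem becomes broadcast scheduling, because one configuration serves all the requests waiting on an edge. There, speed $1+\epsilon$ suffices~\cite{IM12,BKN}, and batches of bounded capacity have also been studied~\cite{IM13}. Our rule of waiting for the arrivals on an edge to settle is in the spirit of~\cite{IM12}. The use of merged requests against an online algorithm goes back to~\cite{KPV}. From scheduling on unrelated machines~\cite{CGKM,AGK} we take the ideas of dispatching by marginal cost and of using queue weights as dual prices. Apart from K\H{o}nig's edge coloring theorem and the gambler's ruin formula, our proofs are self-contained.

\section{Preliminaries}
The switch is a complete bipartite graph whose vertices are called \emph{ports}. An instance is a finite set of \emph{requests}, each of which adds a positive amount of data to an edge at some time $t\geq0$. Data is divisible and must be sent along its own edge. For a set $X$ of data we write $|X|$ for its amount and $\int_X$ for integration over it.

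\begin{definition}
A \emph{configuration} $(M,\alpha)$ consists of a matching $M$ and a \emph{payload} $\alpha>0$. On a $(\rho,\sigma)$-switch it takes time $\delta/\sigma+\alpha/\rho$. Nothing is sent during the first $\delta/\sigma$ time units. After that, every edge of $M$ can carry data at rate $\rho$.
\end{definition}
When $\rho=\infty$, the matching may be held for any length of time and its edges are emptied instantly.

\begin{definition}
A \emph{schedule} is a finite sequence of non-overlapping configurations that sends all the data, none of it before it arrives. Its \emph{total delay} is the integral, over all data, of the sending time minus the arrival time.
\end{definition}
An online algorithm sees each request on arrival. It chooses a matching when the configuration starts, and may end the configuration at any time. Randomized algorithms face an oblivious adversary. By rescaling time and data, we assume from now on that $\delta=1$.

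The edges of a bipartite multigraph can be partitioned into any number $h$ of parts so that a vertex of degree $d$ has at most $\lceil d/h\rceil$ edges in each part. To see this, replace the vertex by $\lceil d/h\rceil$ vertices of degree at most $h$ and apply K\H{o}nig's theorem. We call such a partition an \emph{even split}.

\section{Online Algorithm for Total Delay}
In this section we prove Theorem~\ref{thm:upper}. Section~\ref{sec:jobs} cuts the data into jobs and decides how many configurations of each payload to use. Sections~\ref{sec:heavy} and~\ref{sec:light} place the jobs in matchings.

Fix an integer $k\ge3$ and put $\epsilon=1/k$. It suffices to achieve $\rho=1+O(\epsilon)$ and $\sigma=2\rho$. There are $k^2$ \emph{types}. Type $j\in\{1,\dots,k^2\}$ has size $\alpha_j=j/k$ and length $\tau_j=1+\alpha_j$. Let
\[
\tau=\sum_j\tau_j,\qquad L=k^3\tau,\qquad n=4L,\qquad \gamma=\frac{1+\epsilon}{1-\epsilon}\le2,\qquad \theta=\frac1{512n^2k^2}.
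\]
The algorithm works in rounds $t=0,1,\dots$. Round $t$ is planned at time $tL$ and executed during $[tL,(t+1)L]$. Data $x$ that arrives in $((t-1)L,tL]$ has \emph{release round} $r(x)=t$. A \emph{job} of type $j$ is a portion of the data of one edge whose amount, called its \emph{weight}, is at most $\gamma\alpha_j$.

\subsection{Forming the Jobs}\label{sec:jobs}
Data first waits in a buffer on its edge. There is also a virtual queue $(u,j)$ for every port $u$ and type $j$. When a job of type $j$ is formed on the edge $uv$, a \emph{ticket} with the weight of the job enters each of the queues $(u,j)$ and $(v,j)$. A \emph{step} of type $j$ removes the heaviest ticket from every nonempty queue of type $j$.

A queue with weights $y_1\ge y_2\ge\cdots$ has potential $\sum_i i\,y_i$. Let $\Phi$ be the sum of the potentials of all the queues. Inserting a ticket of weight $y$ raises $\Phi$ by $y+\sum_i\min(y,y_i)$. Removing the heaviest ticket of a queue lowers $\Phi$ by the total weight of that queue before the removal.

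To \emph{dispatch} a buffer is to cut all of its data into jobs, and insert their tickets, in the way that raises $\Phi$ the least. This least increase is the current \emph{price} $\Pi$ of the buffer. For a fixed list of types the increase is concave in the weights. Hence the minimum is attained with all jobs but one full, and it can be found by dynamic programming.

Algorithm~\ref{alg:jobs} divides the rounds in which a buffer is nonempty into intervals called \emph{stages}. A stage ends when the buffer is dispatched, or just before a round in which the buffer has grown by a factor of more than $1+\epsilon$ since the stage began.

\begin{algorithm}[h]
\caption{Forming the Jobs in Round $t$}\label{alg:jobs}
\begin{algorithmic}[1]
\State Add the data with release round $t$ to the buffers.
\For{each edge with a nonempty buffer, in a fixed order}
\State Let $w_t$ be the amount in the buffer, and $a$ the first round of its current stage, if any.
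\If{there is no current stage, or $w_t>(1+\epsilon)w_a$}
\State Start a new stage with $a\gets t$.
\EndIf
\If{$w_t\,(t-a)\ge\theta\,\Pi$}
\State Dispatch the buffer and end the stage.
\EndIf
\EndFor
\Repeat
\State Perform a step of a type $j$ that maximizes (total weight in queues of type $j$)$/\tau_j$.
\Until{the lengths $\tau_j$ of the steps of this round sum to at least $(1+6\epsilon)L$}
\end{algorithmic}
\end{algorithm}

Let $n_j(t)$ be the number of steps of type $j$ in round $t$. Since $\tau_j\le\epsilon L$,
\begin{equation}\label{eq:steps}
\sum_j n_j(t)\tau_j\le(1+7\epsilon)L\le n .
\end{equation}
On a finite instance the prices are bounded, so all data is eventually dispatched and all queues are eventually emptied. Let job $i$ have weight $y_i$, let $d_i$ be the round in which it is formed, and let $f_i$ be the first round by whose end both of its tickets have been removed. Let $H$ be the sum of $w_t$ over all edges and rounds. It measures the time spent in buffers.

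\begin{lemma}\label{lem:jobs}
$H+\sum_i y_i(f_i-d_i+1)\le k^{O(1)}(\OPT+V)$.
\end{lemma}

To prove the lemma, fix an offline schedule of total delay at most $\OPT+V$. Cut each of its configurations into \emph{pieces}. The first piece consists of the switching time and a payload in $(0,k]$, and each further piece has payload exactly $k$. Give each piece the least type $j$ for which $\alpha_j$ is at least its payload. Then $\tau_j$ is at most $1+\epsilon$ times the duration of the piece, and this duration is at most $k+1\le\epsilon L$. Assign a piece to round $t$ if it ends in $((t-1)L,tL]$. The number $n^*_j(t)$ of pieces of type $j$ in round $t$ therefore satisfies
\begin{equation}\label{eq:pieces}
\sum_j n^*_j(t)\tau_j\le(1+\epsilon)^2L\le(1+3\epsilon)L\le n .
\end{equation}
A \emph{parcel} is the data sent on one edge in one piece. Let $t^*(x)\ge r(x)$ be the round of the parcel that contains $x$. Put $H^*(X)=\int_X(t^*(x)-r(x)+1)$, and let $H^*$ be this integral over all data. Since $L(t^*(x)-r(x)+1)$ exceeds the offline delay of $x$ by at most $3L$, we have $H^*\le4(\OPT+V)$.

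Let $\beta_{u,j}(t)$ be the weight in queue $(u,j)$ at the end of round $t$, and define
\[
\Psi_t=\max_j\frac1{\tau_j}\sum_u\beta_{u,j}(t),\qquad \Psi=\sum_t\Psi_t,\qquad
q_{u,j}(t)=\max_{t'\ge t}\ \min_{t'\le s\le t'+n(t'-t)}\beta_{u,j}(s).
\]
Note that $\sum_{t,u,j}\beta_{u,j}(t)\le\tau\Psi$. A parcel of type $j$ on the edge $uv$ in round $t$ has \emph{toll} $q_{u,j}(t)+q_{v,j}(t)$. Let $Q(X)$ be the total toll of the parcels that meet $X$, and let $Q$ be the total toll of all parcels. We first bound the tolls, and then use them to pay for the prices.

\begin{claim}\label{cl:toll}
$Q\le(1+4\epsilon)L\Psi$.
\end{claim}
\begin{proof}
Fix a queue and drop the subscripts. Taking $t'=t$ shows that $q\ge\beta$. Let $y\geq 0$. If $q(t)>y$, then some maximal interval $I$ on which $\beta>y$ contains $[t',t'+n(t'-t)]$ for some $t'\ge t$. So $t$ lies in $I$ or precedes it by at most $|I|/n$ rounds. Integrating over $y$ gives $\sum_t(q(t)-\beta(t))\le\frac1n\sum_t\beta(t)$. Every piece is a matching, so~\eqref{eq:pieces} yields
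\[
Q\le\sum_{t,j}n_j^*(t)\sum_uq_{u,j}(t)\le\sum_{t,j}n^*_j(t)\tau_j\Psi_t+\sum_{t,u,j}\beta_{u,j}(t)\le(1+3\epsilon)L\Psi+\tau\Psi .\qedhere
\]
\end{proof}

\begin{claim}\label{cl:price}
Suppose that a buffer examined in round $t$ contains a set $X$ on which $t^*\le t$, and that $w_t\le c\gamma|X|$ for a positive integer $c$. Then its price satisfies
\[
\Pi\le c\,Q(X)+8n^2c^2\int_X(t-r(x)+1).
\]
\end{claim}
\begin{proof}
Partition $X$ according to the parcels. For a part of amount $y$, type $j$ and round $t_0$, form $c$ jobs of type $j$ and weight $y'=yw_t/(c|X|)\le\gamma y$. These are valid jobs, and over all parts their weights sum to $w_t$. Insert them in nonincreasing order of $t_0$.

Consider one of the tickets, entering the queue $(u,j)$, and put $h=t-t_0+1$. For every $s$ with $t\le s\le t+n(t-t_0)$, at most $n^2h$ of the tickets present before this dispatch are removed by the end of round $s$. So these tickets contribute at most $n^2hy'+\beta_{u,j}(s)$ to the increase of $\Phi$. For the best $s$, this is at most $n^2hy'+q_{u,j}(t_0)$. By~\eqref{eq:pieces}, the queue has received at most $cnh$ new tickets, including the present one, and each contributes at most $y'$. Hence the job raises $\Phi$ by at most the toll of its parcel plus $2(n^2+cn)hy'\le8cn^2hy$. Sum over the jobs and use $t^*(x)\ge r(x)$.
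\end{proof}

\begin{claim}\label{cl:wait}
$H\le8kH^*+16k\theta Q$.
\end{claim}
\begin{proof}
Consider a stage $S=[a,z]$ of some edge, and put $H_S=\sum_{t\in S}w_t$. If the previous stage of this edge ended without a dispatch, call it $S^-$, and let $F_S$ be the data of the edge released after the first round of $S^-$ and no later than $a$. Otherwise let $S^-$ be empty, and let $F_S$ be the content of the buffer in round $a$, all of which has release round $a$. The sets $F_S$ are disjoint. In both cases $|F_S|\ge\epsilon w_a/(1+\epsilon)$, so $w_t\le2k|F_S|$ throughout $S$.

Let $X=\{x\in F_S:t^*(x)<z\}$. If $z=a$ or $|X|\le|F_S|/2$, then $H^*(F_S)\ge\frac12|F_S|(z-a+1)$, and hence $H_S\le4kH^*(F_S)$.

Otherwise $z-1\in S$, and the buffer was not dispatched in that round. If $\Pi$ was its price then, we have $H_S\le\theta\Pi+2w_z\le\theta\Pi+4kH^*(F_S)$. Apply Claim~\ref{cl:price} in round $z-1$ with $c=4k$, and note that $\int_X(z-r(x))\le H_{S^-}+H_S$. We obtain
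\[
H_S\le4kH^*(F_S)+4k\theta\,Q(X)+\tfrac14(H_{S^-}+H_S),
\]
and this inequality now holds in every case. The parcels that meet $X$ have rounds in $S^-\cup S$, so each parcel is counted for at most two stages. Summing over the stages gives $H\le4kH^*+8k\theta Q+H/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jobs}]
Let $P$ be the sum of the prices of all dispatches. A step of type $j$ in round $t$ lowers $\Phi$ by at least $\tau_j\Psi_t$. Since $\Phi$ starts and ends at zero, $P\ge(1+6\epsilon)L\Psi$.

For an upper bound, consider a dispatch that ends a stage $[a,z]$. Let $Y$ be the content of the buffer in round $a$, and let $X=\{x\in Y:t^*(x)\le z\}$. If $|X|<(1-\epsilon)|Y|$, then $H^*(Y)\ge\epsilon w_a(z-a)$, and so $\Pi\le w_z(z-a)/\theta\le2kH^*(Y)/\theta$. Otherwise $w_z\le\gamma|X|$, and Claim~\ref{cl:price} applies with $c=1$. The sets $Y$ are disjoint. A parcel that meets $X$ has its round after the previous dispatch of the edge and no later than $z$, so each toll is used at most once. By Claims~\ref{cl:wait} and~\ref{cl:toll},
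\[
P\le Q+8n^2H+\frac{2k}{\theta}H^*\le\Big(1+\frac\epsilon4\Big)Q+k^{O(1)}H^*\le(1+5\epsilon)L\Psi+k^{O(1)}H^* .
\]
Comparing the two bounds gives $\Psi\le k^{O(1)}H^*$. The same bound for $Q$ and $H$ follows from the claims. Finally, $\sum_iy_i(f_i-d_i+1)\le V+\sum_{t,u,j}\beta_{u,j}(t)\le V+\tau\Psi$.
\end{proof}

\subsection{Heavy Jobs}\label{sec:heavy}
A job is \emph{heavy} if its weight exceeds $\epsilon$, and \emph{light} otherwise. The weights of heavy jobs agree up to a factor of $2k^2$, so we may treat them as equal. We spread these jobs evenly over $k$ consecutive time scales. The next lemma does so in abstract units of time, called \emph{frames}.

\begin{lemma}\label{lem:spread}
Finitely many edges of a bipartite multigraph, called jobs, are revealed online. Job $i$ is revealed in frame $g_i$, together with a nonempty interval $J_i$ of frames that ends at $g_i$. Suppose that, for every port and every interval $I$, at most $k^2|I|$ jobs at that port have $J_i\subseteq I$. Then an online algorithm can serve each job in a frame $g_i'>g_i$, with at most $k^2+15k$ jobs per port in each frame, so that $\sum_i(g'_i-g_i)\le2^{O(k)}\sum_i|J_i|$.
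\end{lemma}
\begin{proof}
Process the jobs in the order in which they are revealed. Job $i$ receives a \emph{rank} $c_i$ and a \emph{lifetime} $T_i=(g_i-\Delta_i,g_i+\Delta_i]$, where $\Delta_i=2^{c_i+k+1}$. Let $z_i$ be the number of earlier jobs that share a port with $i$ and whose lifetimes contain $g_i$. The rank is the least integer with
\[
2^{c_i}\ge k|J_i|+\frac{z_i}{2^{k+7}k^2}.
\]
When a dyadic interval of length $2^c$ ends, split the jobs of rank $c$ revealed in it evenly into $k$ parts, and give the parts the \emph{scales} $c,\dots,c+k-1$. A job of scale $p$ revealed in $[a2^p,(a+1)2^p)$ is assigned to $[(a+2)2^p,(a+3)2^p)$. When a dyadic interval of length at least two begins, split all the jobs assigned to it evenly between its halves, treating longer intervals first. In this way each job reaches a single frame, and $2^p<g_i'-g_i<3\cdot2^p\le\Delta_i$.

\emph{Delay.} The sum $\sum_iz_i$ is at most the number of pairs of jobs that share a port and have intersecting lifetimes. Charge each pair to a member $i$ with the longer lifetime. The lifetime of the other member, and hence its interval $J$, lies in the interval of length $6\Delta_i$ concentric with $T_i$. So $i$ is charged at most $12k^2\Delta_i$ times. By the minimality of the ranks,
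\[
\sum_i\Delta_i\le2^{k+2}k\sum_i|J_i|+\frac1{32k^2}\sum_iz_i\le2^{k+2}k\sum_i|J_i|+\frac38\sum_i\Delta_i ,
\]
which gives the bound on the delay.

\emph{Load.} Fix a port $u$ and a frame $t$. Let $I_p$ be the dyadic interval of length $2^p$ that comes two before the one containing $t$. Among the jobs at $u$ revealed in $I_p$, let $A_p$ count those of scale $p$, and let $N_p$ count those with rank in $(p-k,p]$. Each halving adds an error of at most $1/2$, and later halvings shrink that error. So the load of $u$ in frame $t$ is at most $1+\sum_pA_p/2^p$. Moreover $A_p\le N_p/k+\sum_c2^{p-c}$, where $c\ge0$ ranges over $(p-k,p]$. The load is therefore at most
\begin{equation}\label{eq:load}
1+2k+\frac1k\sum_p\frac{N_p}{2^p}.
\end{equation}
A job counted by $N_p$ has $|J_i|\le2^p/k$, so $N_p\le(k^2+k)2^p$.

We may assume that some $N_p$ is positive. Let $p_0$ be the least such $p$, and let $i$ be a job counted by $N_{p_0}$. Let $i'$ be counted by $N_p$, where $p\ge p_0+2$. Then
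\[
0<t-g_i<3\cdot2^{p_0}<2^p<t-g_{i'}<3\cdot 2^p\le\Delta_{i'} .
\]
Thus $i'$ precedes $i$, and $g_i\in T_{i'}$. It follows that $N_p\le z_i\le2^{p_0+k+7}k^2$. Use the first bound on $N_p$ for $p_0\le p<p_0+k+7$, and the second for larger $p$. This gives $\sum_pN_p/2^p\le(k+7)(k^2+k)+2k^2$, so~\eqref{eq:load} is at most $k^2+12k+8\le k^2+15k$.
\end{proof}

We apply the lemma separately to the heavy jobs of each type $j$. Round $t$ consists of $\lfloor n_j(t)/k^2\rfloor+1$ frames, and $J_i$ consists of the frames of rounds $d_i,\dots,f_i$. The hypothesis holds because the ticket of $i$ at a given port is removed in one of these rounds, and a round removes at most $k^2$ tickets per frame from any queue. By K\H{o}nig's theorem, each frame can be executed as $k^2+15k$ configurations of payload $\gamma\alpha_j$, some of them possibly empty. We call these the \emph{main} configurations.

Let $s_i$ be the round in which job $i$ is sent. Every round has between $1$ and $n$ frames of each type, and heavy jobs have $y_i>1/k$. So Lemmas~\ref{lem:jobs} and~\ref{lem:spread} give
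\begin{equation}\label{eq:heavy}
\sum_{i\text{ heavy}}(s_i-d_i+1)\le2^{O(k)}(\OPT+V).
\end{equation}
The number $m(t)$ of main configurations in round $t$ satisfies $\sum_jn_j(t)<m(t)\le\bar m$, for an integer $\bar m=k^{O(1)}$.

\subsection{Light Jobs}\label{sec:light}
We add to round $t$ another $m(t)+1$ \emph{short} configurations, of payload $\epsilon$. A light job fits in any of the $2m(t)+1$ configurations of the round in which both its ports are unused.

Heavy jobs use their ports later than their tickets did, and we first correct for this. Let $h_u(t)\le m(t)$ be the number of heavy jobs sent at port $u$ in round $t$. When the ticket of a light job is removed from a queue at $u$, it joins a first-in first-out \emph{line} at $u$. In round $t$, after these arrivals, $m(t)-h_u(t)$ tickets leave the line, or all of them if there are fewer. A light job is \emph{ready} from the first round $f'_i$ in which both of its tickets have left their lines. Put $\ell_i=f_i'-d_i+1$.

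\begin{lemma}\label{lem:line}
$\sum_{i\text{ light}}y_i\ell_i\le2^{O(k)}(\OPT+V)$.
\end{lemma}
\begin{proof}
Fix a port. At the end of round $t$, let $Y(t)$ be the length of its line. Let $Z(t)$ be the number of unsent heavy jobs whose ticket at this port has been removed. Both are zero before round $0$. In round $t$ the sum $Y+Z$ gains at most $m(t)-1$, and if $Y(t)>0$ it loses exactly $m(t)$.

Consider a maximal interval $t_0+1,\dots,t_0+T$ on which $Y>0$, and let $z=Z(t_0)$. Then $T\le z$, and $Y\le z$ on the interval. Also $Z$ falls by at most $\bar m$ per round. So $Z\ge z/2$ in at least $T/(2\bar m)$ of the rounds $t_0,\dots,t_0+T-1$. Summing over the intervals gives $\sum_tY(t)\le4\bar m\sum_tZ(t)$.

The total time that tickets wait in lines is therefore at most $8\bar m\sum_{i\text{ heavy}}(s_i-d_i)$. Light jobs have weight less than one, so the lemma follows from~\eqref{eq:heavy} and Lemma~\ref{lem:jobs}.
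\end{proof}

Let $\Lambda=4\bar m+1$. The \emph{class} of a light job is the least integer $c\ge0$ with $\ell_i\le\Lambda^c$. Lower classes have priority. Within a class, jobs with \emph{larger} $f'_i$ have priority, and ties are broken in a fixed order. For each configuration in turn, we scan the ready unsent light jobs by priority, and add every job whose ports are both still unused.

\begin{lemma}\label{lem:greedy}
A light job $i$ of class $c$ is sent before round $f_i'+\Lambda^{c+1}$. Hence $s_i-d_i+1\le(1+\Lambda^2)\ell_i$.
\end{lemma}
\begin{proof}
We use induction on $c$. Suppose that $i$ is not sent in $I=[f'_i,f_i'+\Lambda^{c+1})$. Then each of the $2\sum_{t\in I}m(t)+\Lambda^{c+1}$ configurations of $I$ sends a \emph{blocker}: a heavy job, or a light job of higher priority, that shares a port with $i$.

A light blocker $i'$ has $f'_{i'}>f_i'-\Lambda^c$. This follows from the priority rule if its class is $c$, and from the induction hypothesis if its class is lower. Since $\ell_{i'}\le\Lambda^c$, its tickets left their lines during $I$ or during the preceding $2\Lambda^c$ rounds. So the number of blockers at an end $u$ of $i$ is at most
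\[
\sum_{t\in I}h_u(t)+\sum_{t\in I}\big(m(t)-h_u(t)\big)+2\bar m\Lambda^c .
\]
Adding the bounds for the two ends gives $\Lambda^{c+1}\le4\bar m\Lambda^c$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\sigma=2\rho$. A main configuration of type $j$ and a short configuration together take time $(1+\gamma\alpha_j+\epsilon)/\rho\le\gamma\tau_j/\rho$. Round $t$ has at most $(1+15\epsilon)(n_j(t)+k^2)$ main configurations of type $j$. By~\eqref{eq:steps} and $k^2\tau=\epsilon L$, the whole round takes time at most
\[
\frac{\gamma(1+15\epsilon)(1+8\epsilon)L+1}{\rho}.
\]
This is at most $L$ for some $\rho=1+O(\epsilon)$. The plan for round $t$ depends only on arrivals up to time $tL$, so the schedule is feasible and online.

Data $x$ in job $i$ has delay at most $L(s_i-r(x)+2)$. So the total delay is at most $L\big(H+\sum_iy_i(s_i-d_i+1)\big)$. By Lemmas~\ref{lem:jobs}, \ref{lem:line} and~\ref{lem:greedy}, inequality~\eqref{eq:heavy}, and $y_i\le2k$, this is $2^{O(k)}(\OPT+V)$.
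\end{proof}

\section{Lower Bound on the Switching Speed}
In this section we prove Theorem~\ref{thm:lower} for $\sigma<2$ and $\rho=\infty$, which covers all finite $\rho$ as well. The case $\rho\le1$ is simpler and appears in Appendix~\ref{apx:missing}. The notation here is independent of the previous section.

We build a random instance in which, at almost every time, some ports are \emph{hot}. Hot ports receive a stream of private requests that uses one unit of their switching speed. Meanwhile the offline schedule serves almost equally many requests between \emph{cold} ports. An online algorithm will have to serve nearly all requests of both kinds at hot ports.

\subsection{Pairing Random Walks}
Let $m\ge3$ be odd and let $\Gamma=\mathbb Z_K\times\mathbb Z_2^K$. Write $g\in\Gamma$ as $(g_0,g_1,\dots,g_K)$ with $g_0\in\{1,\dots,K\}$. The \emph{left walk} $Y_1,\dots,Y_K$ of $g$ is zero before index $g_0$ and has $Y_{g_0}=1$. After that, $Y_j=Y_{j-1}+(-1)^{g_j}$ until the walk reaches $0$ or $m$, where it stays. The \emph{right walk} of $g$ is defined in the same way, with the increments $-(-1)^{g_j}$.

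A walk is \emph{hot} if $Y_K>0$, and \emph{cold} otherwise. The \emph{peak} of a cold walk is the first index $j$ at which it attains its maximum. Thus $j<K$ and $0<Y_j<m$. Let $p$ be the fraction of hot walks, which is the same on both sides. The following lemma is proved in Appendix~\ref{apx:missing}.

\begin{lemma}\label{lem:walk}
For every $\sigma<2$ there are $m$, $K$ and a matching $\cP$ between two copies of $\Gamma$, of size $\nu|\Gamma|$, with the following properties.
\begin{enumerate}
\item If $(g,g')\in\cP$, then the left walk of $g$ and the right walk of $g'$ are cold and have the same peak. Their values at the peak sum to $m$.
\item $\Delta:=\nu+2p-2\sigma p>0$.
\end{enumerate}
\end{lemma}

\subsection{The Instance}
The construction uses large integers $1/\zeta,N,D,R,\ell,S$ and a small number $\xi>0$, which will be chosen in this order. Put $C=N|\Gamma|/\zeta$. We require that $D>C$, and that $\ell$ is a multiple of $(N(N-1))^R|\Gamma|/\zeta$. This makes the numbers of slots and requests below integers.

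\paragraph{Time.} A \emph{slot} has duration $1+\zeta$. A \emph{leaf} is a half-open interval that consists of $\ell$ \emph{main} slots followed by $\zeta\ell$ \emph{spare} slots. A \emph{batch} of depth $R+1$ is a leaf. For $r\le R$, a batch of depth $r$ consists of $N$ consecutive \emph{phases} of depth $r$. Each phase consists of $D$ consecutive batches of depth $r+1$. The first of these is the \emph{head} of the phase, and the others form its \emph{tail}. The instance occupies one batch of depth $1$. We write $|\cB|$ for the number of leaves in a batch $\cB$.

The phases of each batch are \emph{labeled} by a uniformly random permutation of $[N]=\{1,\dots,N\}$, independently for different batches. This is the only randomness.

The elements of $\cA=[N]^R$ are called \emph{directions}. A phase of depth $r$ with label $c$ \emph{locks} the directions $a$ with $a_r=c$ for the duration of its tail. For a batch $\cB$, let $U(\cB)$ be the set of directions that are not locked by any phase whose tail contains $\cB$. It is a product set, and each of its $R$ factors has $N$ or $N-1$ elements. Put $\omega_a(\cB)=1/|U(\cB)|$ if $a\in U(\cB)$, and $\omega_a(\cB)=0$ otherwise.

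\begin{lemma}\label{lem:balance}
For every labeling, batch $\cB$ and direction $a$, the sum of $\omega_a(\lambda)$ over the leaves $\lambda$ of $\cB$ equals $|\cB|\,\omega_a(\cB)$.
\end{lemma}
\begin{proof}
By induction, it suffices to show that $\omega_a(\cB)$ is the average of $\omega_a$ over the batches one level below $\cB$. Each head has the value $\omega_a(\cB)$. One of the $N$ tails locks $a$, and its batches have the value $0$. The batches of the other tails have the value $\frac N{N-1}\omega_a(\cB)$.
\end{proof}

\paragraph{Ports.} Ports come in \emph{groups} of $S$. There is one left group and one right group for each vector $u=(u_a)_{a\in\cA}\in\Gamma^{\cA}$. Let $n=|\Gamma|^{|\cA|}$. Each of these $2n$ groups also has a private \emph{partner}, which is a set of $S$ further ports on the opposite side. A \emph{link} of direction $a$ is a triple $(u,v,a)$, where the left group $u$ and the right group $v$ agree outside coordinate $a$.

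The edges between two opposite sets of $S$ ports split into $S$ perfect matchings, which we call \emph{channels}. We take $S$ so large that every link, and every group with its partner, has its own numbered list of channels, as long as needed below. A \emph{bundle} of size $w$ on a channel consists of one request of amount $w$ on each of its $S$ edges.

\paragraph{Hot groups.} A leaf $\lambda$ is \emph{active} if it lies in at least $K$ heads. In that case, let $\cH_1\supset\dots\supset\cH_K$ be the $K$ largest heads that contain it, and define $g(u,\lambda)\in\Gamma$ by
\[
g_0=\sum_{a\in\cA}(u_a)_0,\qquad g_j=\sum_{a\in U(\cH_j)}(u_a)_j\quad(1\le j\le K).
\]
In $\lambda$, a left group $u$ follows the left walk of $g(u,\lambda)$, and a right group follows the right walk. The group is hot or cold according to its walk.

Let $a\in U(\lambda)$. Then $a\in U(\cH_j)$ for all $j$. So if all the other coordinates of $u$ are fixed, the map $u_a\mapsto g(u,\lambda)$ is a bijection of $\Gamma$. It follows that exactly $2pn$ groups are hot. It also follows that the links $(u,v,a)$ with $(g(u,\lambda),g(v,\lambda))\in\cP$ form a matching $M(\lambda,a)$ of $\nu n$ links between cold groups. The number of these links with any given peak does not depend on $a$.

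\paragraph{Requests.} Requests arrive only in active leaves. An active leaf $\lambda$ has two kinds.
\begin{itemize}
\item At the start of each main slot, each hot group receives a \emph{private} bundle of size $\xi/(\zeta\ell)$, on a previously unused channel to its partner. Its \emph{deadline} is the end of $\lambda$.
\item At the start of $\lambda$, for each $a\in U(\lambda)$, each link of $M(\lambda,a)$ receives $N\ell\,\omega_a(\lambda)$ bundles. If the ends of the link have peak $j$, these bundles are \emph{owned} by the phase $F$ whose head is $\cH_{j+1}$. Their size is $\xi$ divided by the duration of the tail of $F$, and their deadline is the end of $F$. They are \emph{urgent} if $F$ locks $a$, and \emph{decoys} otherwise.
\end{itemize}
Deadlines are used only in the analysis. A request whose edge is not served before its deadline contributes at least $\xi$ to the total delay.

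It remains to choose the channels on the links. Put $\kappa=\zeta\ell/|\Gamma|$. Let $x_a(F)=\kappa\sum_\lambda\omega_a(\lambda)$, where the sum is over all leaves up to the end of the head of $F$. The successive bundles that $F$ owns on a link of direction $a$ use the channels $x_a(F)+1,x_a(F)+2,\dots$ of that link.

By Lemma~\ref{lem:balance}, $x_a(F)$ does not depend on the label of $F$ or on the labels inside $F$. Hence \emph{the input up to any time is determined by the labels of the phases whose tails have begun by that time.} We choose $\xi$ so small that $V\le\zeta$ for every labeling. One slot then suffices for the offline schedule to empty all the edges of a matching.

\begin{lemma}\label{lem:cover}
Suppose that $F$ owns an urgent bundle on the link $(u,v,a)$. Then $u$ or $v$ is hot in every active leaf of the tail of $F$.
\end{lemma}
\begin{proof}
Suppose that the bundle arrived in the leaf $\lambda$, where $u$ and $v$ had peak $j$. Then exactly $j$ heads contain $F$, and they are the $j$ largest heads of every leaf of $F$. So in an active leaf $\lambda'$ of the tail, the walks of $u$ and $v$ agree up to index $j$ with their walks in $\lambda$. In particular, their values at index $j$ are positive and sum to $m$.

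All further heads that contain $\lambda'$ lie in the tail of $F$, where $a$ is locked. Since $u$ and $v$ agree outside coordinate $a$, we get $g_i(u,\lambda')=g_i(v,\lambda')$ for all $i>j$. So the two walks take opposite steps, and if one stops then so does the other. Their final values sum to $m$.
\end{proof}

\subsection{Offline and Online Delay}
Let $\Theta$ be $Sn\ell$ times the number of leaves.

\begin{lemma}\label{lem:offline}
If $\ell$ is large enough, then for every labeling
\[
\OPT+V\le\frac{(N+2)(C+2)}{D-1}\,\xi\Theta .
\]
\end{lemma}
\begin{proof}
Consider a cold group in an active leaf $\lambda$. It has a single peak, so all the bundles that it receives in $\lambda$ have the same owner $F$, say of depth $r$. As $\lambda$ lies in the head of $F$, the $r$-th factor of $U(\lambda)$ is $[N]$. So $F$ locks exactly a $1/N$ fraction of $U(\lambda)$, and the group receives at most $\ell$ urgent bundles. By K\H{o}nig's theorem, the urgent bundles of $\lambda$ can be served in its $\ell$ main slots. They do not touch the hot groups, so each private bundle can also be served in the slot in which it arrives.

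In the spare slots of every leaf $\lambda$, active or not, serve the next $\kappa\,\omega_a(\lambda)$ channels of every link of direction $a$, for all $a$. We call this the \emph{sweep}. The links of one direction split into $|\Gamma|$ matchings, so the sweep takes $|\Gamma|\kappa=\zeta\ell$ slots.

Now consider the decoys that a phase $F$ with head $\cH$ owns on a link of direction $a$. By Lemma~\ref{lem:balance} there are at most $N\ell|\cH|\omega_a(\cH)$ of them. At the end of $\cH$ they have all arrived, and they occupy the channels just ahead of the sweep. Since $F$ does not lock $a$, each batch of its tail advances the sweep by at least $\kappa|\cH|\omega_a(\cH)$. So they are all served within the first $N\ell/\kappa=C$ batches of the tail.

A request on a link thus contributes at most $\xi(C+2)/(D-1)$ to the total delay plus $V$. A private request contributes at most $3\xi/(\zeta\ell)$, which is no larger if $\ell$ is large. The number of requests is at most $(N\nu+2p)\Theta\le(N+2)\Theta$.
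\end{proof}

A single sweep clears the decoys of all $R$ depths at once. This is the step that uses the switching cost: serving an edge takes one slot, however many small requests are waiting on it.

Let $\iota$ be the fraction of inactive leaves. It is the probability that a binomial variable with parameters $R$ and $1/D$ is less than $K$, so $\iota\to0$ as $R\to\infty$. Put $\sigma'=\sigma(1+\zeta)^2+2/\ell$.

\begin{lemma}\label{lem:online}
The expected total delay of every online algorithm on an $(\infty,\sigma)$-switch is at least
\begin{equation}\label{eq:online}
\left[(1-\iota)(\nu+2p)-\sigma'\Big(2p+\iota+\frac{K(1+\ln N)}N\Big)\right]\xi\Theta .
\end{equation}
\end{lemma}
\begin{proof}
We may fix the random bits of the algorithm. A \emph{contact} consists of a leaf, a configuration whose matching is established at some time in that leaf, and an edge of that matching. A leaf has duration $(1+\zeta)^2\ell$, so each port has at most $\sigma'\ell$ contacts per leaf.

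In an active leaf, for each peak, exactly a $1/N$ fraction of the directions in $U(\lambda)$ yield urgent bundles. So the number of private and urgent requests is $(1-\iota)(\nu+2p)\Theta$. Each of them contributes at least $\xi$ to the delay, unless one of the following holds.
\begin{enumerate}
\item It is private and its edge has a contact in its leaf, or it is urgent and its edge has a contact in the tail of its owner.
\item It is urgent and its edge has a contact in the head of its owner.
\end{enumerate}

In the first case, a contact accounts for at most one request. This is clear for private requests. Two urgent requests on the same edge have different owners. If the tails of these owners met, one owner would lie inside the tail of the other. But there the direction of the link is locked, and the link receives no requests.

By Lemma~\ref{lem:cover}, a contact that accounts for such a request in an active leaf touches one of the $2pnS$ hot ports. In an inactive leaf it lies on a link, so it touches one of the $nS$ ports of the left groups. The first case therefore covers at most $\sigma'(2p+\iota)\Theta$ requests.

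For the second case, let $F$ be the $i$-th phase from the end of its batch, and let $\cH$ be its head. Condition on the labels of all phases whose tails begin before the tail of $F$. This determines the contacts in $\cH$, and it leaves the label of $F$ uniform over $i$ values. At most $\sigma'\ell nS|\cH|$ of these contacts lie on links. The edge of each carries at most one request owned by $F$, and that request is urgent with probability at most $1/i$. The average of $1/i$ over the phases of a batch is at most $(1+\ln N)/N$.

Only phases that lie in fewer than $K$ heads own requests. This property is shared by all the phases of a batch, and every leaf lies in the heads of at most $K$ such phases. So in expectation the second case covers at most $\sigma'K(1+\ln N)\Theta/N$ requests.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $\sigma<2$]
Take $m$, $K$ and $\cP$ from Lemma~\ref{lem:walk}. Fix $\zeta$ and $N$ so that the bracket in~\eqref{eq:online} exceeds $\Delta/2$ in the limit $\iota\to0$, $\ell\to\infty$. This also fixes $C$. Given any $D>C$, choose $R$ and then $\ell$ so large that the bracket is at least $\Delta/2$ and Lemma~\ref{lem:offline} applies. If an algorithm is $c$-competitive, then averaging over the labelings gives
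\[
c\ge\frac{\Delta\,(D-1)}{2(N+2)(C+2)} .
\]
The right-hand side tends to infinity with $D$.
\end{proof}

\appendix
\section{Missing Proofs}\label{apx:missing}
\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Let $\pi(j,y)$ be the fraction of $g\in\Gamma$ whose walk is cold, has peak $j$ and has maximum $y$. It is the same on both sides. For every $j$ and $y$, match as many left walks with parameters $(j,y)$ as possible to right walks with parameters $(j,m-y)$. This gives the first property, with
\[
\nu=\sum_{j}\sum_{y=1}^{m-1}\min\{\pi(j,y),\pi(j,m-y)\}.
\]
A simple random walk that starts at $1$ and stops at $0$ or $m$ reaches $y\in\{1,\dots,m\}$ with probability $1/y$. It stops almost surely, so $p\to1/m$ as $K\to\infty$. For $y<m$, let $\pi_T(y)$ be the probability that it stops at $0$ within $T$ steps and has maximum $y$. Then $\pi_T(y)\to\frac1y-\frac1{y+1}$ as $T\to\infty$.

Let $T<j\le K-T$. For each trajectory counted by $\pi_T(y)$, exactly one value of $g_0$ puts its peak at $j$, and the trajectory then ends by index $K$. Hence $\pi(j,y)\ge\pi_T(y)/K$. Letting $K$ and then $T$ tend to infinity, we get
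\[
\liminf_{K\to\infty}\nu\ \ge\ 2\sum_{y=(m+1)/2}^{m-1}\Big(\frac1y-\frac1{y+1}\Big)=\frac4{m+1}-\frac2m .
\]
So $\liminf_{K\to\infty}(\nu+2p)/(2p)\ge2m/(m+1)$, which exceeds $\sigma$ for large $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $\rho\le1$]
We use the standard device of preserving a backlog with a stream of arrivals. Take senders $u,u'$ and two receivers, and let $X$ be a large integer. At time $0$, put $X$ units on each of the two edges at $u$. Choose a receiver $v$ uniformly at random, and call the other one $\bar v$. At each of the times $X,X+1,\dots,X+X^2-1$, put one unit on $u'v$.

Before time $X$, an online algorithm sends at most $X$ units and knows nothing about $v$. So the expected amount left on $uv$ is at least $X/2$. During the next $X^2$ time units, data arrives at $v$ at least as fast as it can be sent. The expected total delay is therefore at least $X^3/2$.

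The offline schedule uses the configuration $(\{uv\},X)$ followed by $(\{u\bar v,u'v\},X^2)$. It delays the initial data by $O(X)$ and the stream by $O(1)$. Hence $\OPT+V=O(X^2)$, and the ratio is $\Omega(X)$.
\end{proof}

\section{The Additive Term in the Benchmark}\label{apx:additive}
For finite $\sigma$, no online algorithm is competitive against $\OPT$ alone. The reason is the same as in the bi-criteria example of~\cite{SSY}. Take one sender and two receivers, and at time $1$ put an amount $w$ on a uniformly random edge. The offline schedule switches in advance and has total delay $w^2/2$. With probability at least $1/2$, the online algorithm must start a new configuration, so its expected total delay is at least $w/(2\sigma)$. The ratio is unbounded as $w\to0$.

\end{document}
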